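# The Statistical Tolerance of SAGA Is a Computational Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qu, Li and Xu proved that under restricted strong convexity (RSC), SAGA converges linearly on sparse estimation problems until the objective gap falls to a statistical tolerance $\delta$. We determine what is possible beyond that point under the same hypotheses. Consider least squares with RSC curvature $\sigma$ and a SCAD or MCP penalty of concavity $\mu$. We show that SAGA goes on to reach a gap of order $(\mu/\sigma)\delta$, and that improving this by more than a constant factor is NP-hard. Their bound on the distance to a global minimizer is optimal in the same sense. For MCP and the corrected Lasso, hardness holds even with noiseless responses and a 1-sparse true parameter. In the convex case, every incremental first-order method needs $\Omega(\sqrt{nL\delta/(\sigma\varepsilon)})$ queries to reach a small gap $\varepsilon$, and this is tight.

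## 1 Introduction

This paper concerns the accuracy to which one can solve

$$\min_{\theta\in\Omega}\ G(\theta)=f(\theta)+g(\theta),\qquad f=\frac1n\sum_{i=1}^n f_i, \tag{1}$$

where each $f_i$ is convex and $L$-smooth on $\mathbb R^p$ and $\Omega$ is a convex side constraint. There are two cases.

- **Convex $G$:** the regularizer is $g=\lambda\|\cdot\|_1$.
- **Non-convex $G$:** the regularizer is SCAD, MCP or that of the corrected Lasso, with concavity $\mu>0$.

Qu, Li and Xu [1] analyze SAGA [2] on (1) when $f$ satisfies RSC with parameters $(\sigma,\tau)$ and the true parameter $\theta^*$ is $r$-sparse. They obtain a linear rate until the gap is of order $\delta=\tau r\|\hat\theta-\theta^*\|_2^2$, where $\hat\theta$ is a global minimizer. At that point the squared distance to $\hat\theta$ is $O(\delta/\sigma)$.

RSC is the assumption that makes these problems tractable, so one may suspect that $\delta$ comes only from the proof. We show that it cannot be removed.

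1. In the convex case, no incremental first-order method keeps a linear rate below $\delta$ (Theorem 1).
2. In the non-convex case, it is NP-hard to reach gap $c(\mu/\sigma)\delta$ or squared distance $c\delta/\sigma$, for a universal $c>0$ (Theorem 2). The gap bound persists with random noise, $p\ge n^2$ and the usual choice of $\lambda$ (Corollary 2).
3. SAGA reaches gap $C(\mu/\sigma)\delta$ (Theorem 3). So the tolerance of [1] can be improved by a factor of order $\mu/\sigma$ and no further.

All the lower bounds use one construction. RSC permits the loss to be flat along a subspace of dense vectors. We take a space of degree-two polynomials, so that the nonnegative vectors in a translate of it project onto a whole ball or cube. A single large eigenvalue of the Hessian then converts the shrinkage bias on the support of $\theta^*$ into mass on these vectors. This lets us plant an unrelated optimization problem in (1), in a region of squared radius of order $\delta/\sigma$.

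### 1.1 Related work

A tolerance of the same kind appears for batch gradient methods [3, 4], for SVRG [5] and for accelerated stochastic methods [6]. These results are upper bounds. More can be said about global and local solutions under two-sided sparse eigenvalue conditions [7, 8], or under incoherence or signal strength conditions [9]. Feng and Zhang [10] show that a restricted eigenvalue condition alone suffices for the statistical guarantees of local solutions. Theorem 2 shows that RSC alone does not suffice for computing the global solution.

The closest hardness results are those of Huo and Chen [11] and Chen et al. [12]. They impose no condition on the design, and [12] explicitly leaves open tractability under stronger modeling assumptions. Zhang, Wainwright and Jordan [13] prove hardness of prediction for designs with a small restricted eigenvalue. Dobriban and Fan [14] show that such design conditions are hard to check. Our instances satisfy RSC by construction, and estimating $\theta^*$ on them is easy. We know of no earlier hardness result for (1) in this setting.

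Woodworth and Srebro [15] give tight oracle bounds for convex finite sums without RSC. Theorem 1 places a problem of that difficulty inside the RSC class, using the smoothed maximum technique of [16, 17]. The use of fourth moments to build subspaces of dense vectors goes back to Rudin [18].

## 2 Preliminaries

### 2.1 Restricted strong convexity

Write $D_f(\theta',\theta)=f(\theta')-f(\theta)-\langle\nabla f(\theta),\theta'-\theta\rangle$. The loss satisfies RSC with parameters $(\sigma,\tau)$ if

$$D_f(\theta+\Delta,\theta)\ge\frac\sigma2\|\Delta\|_2^2-\tau\|\Delta\|_1^2\qquad\text{for all }\theta,\Delta\in\mathbb R^p .$$

Our $\tau$ is the $\tau_\sigma$ of [1].

### 2.2 The regularizers

We take $g(\theta)=\sum_j\bar g(\theta_j)$. The $\ell_1$ penalty has $\bar g(t)=\lambda|t|$ and $\mu=0$. The corrected Lasso has $\bar g(t)=\lambda|t|-\mu t^2/2$. SCAD and MCP both have the form

$$\bar g(t)=\lambda|t|-\frac\mu2(|t|-t_0)_+^2+\frac\mu2(|t|-t_0-\lambda/\mu)_+^2 .$$

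Here $t_0=\lambda$ and $\mu<1$ for SCAD. For all other penalties we put $t_0=0$. The function $g_\lambda=(g+\frac\mu2\|\cdot\|_2^2)/\lambda$ is convex and at least $\|\cdot\|_1$. The feasible set is $\Omega=\{g_\lambda\le\rho\}$.

### 2.3 Admissible instances

An instance of (1) is *admissible* if it meets the hypotheses of [1, Theorems 1 and 2]:

- **(A1)** Each $f_i$ is convex and $L$-smooth, with $L>3\mu$.
- **(A2)** $f$ satisfies RSC, and $\bar\sigma:=\sigma-\mu-64\tau r>3\mu$.
- **(A3)** $\theta^*$ is $r$-sparse and feasible, and $\lambda\ge\max\{4\|\nabla f(\theta^*)\|_\infty,\,384\tau\rho\}$.

For the corrected Lasso, the gradient in (A3) is that of the corrected loss, $\nabla f(\theta^*)-\mu\theta^*$. The constant 384 comes from the proof in [1], and our lower bounds hold with any other constant. We write

$$\operatorname{gap}(\theta)=G(\theta)-G(\hat\theta),\qquad \eta=\frac{\tau r}{\sigma},\qquad \delta=\tau r\|\hat\theta-\theta^*\|_2^2,\qquad \bar\delta=\frac{\tau r^2\lambda^2}{\sigma^2}.$$

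Lemma 5 shows that $\delta\le16\bar\delta$ for every global minimizer $\hat\theta$. We state lower bounds with $\bar\delta$ and upper bounds with $\delta$, which is the stronger form in each case. The letters $c$ and $C$ denote universal positive constants.

### 2.4 The algorithm and the models of computation

Let $F_i=f_i-\frac\mu2\|\cdot\|_2^2$ and $F=\frac1n\sum_iF_i$. SAGA starts from $\theta^0\in\Omega$ with table points $z_i^0=\theta^0$. At step $k$ it draws $j$ uniformly and computes

$$v^k=\nabla F_j(\theta^k)-\nabla F_j(z_j^k)+\frac1n\sum_i\nabla F_i(z_i^k),$$

$$\theta^{k+1}=\arg\min_{\theta\in\Omega}\ \tfrac12\|\theta-\theta^k+\gamma v^k\|_2^2+\gamma\lambda g_\lambda(\theta).$$

It then replaces $z_j$ by $\theta^k$.

For oracle bounds, a *query* chooses any $i$ and any $\theta\in\mathbb R^p$ and receives $f_i(\theta)$ and $\nabla f_i(\theta)$. For NP-hardness we use the APX-hardness of Max-Cut on cubic graphs [19], in the following form.

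**Fact 1.** *There is $\epsilon_0>0$ such that, given a graph with $N$ vertices and maximum degree three, it is NP-hard to find a cut within $\epsilon_0N$ edges of the maximum.*

By adding isolated vertices and decreasing $\epsilon_0$, we may assume that $N$ is a power of 4.

## 3 Main results

### 3.1 Convex $G(\theta)$

**Theorem 1.** *Fix $\sigma,\lambda>0$, a power $\eta\le c$ of $1/4$, a number $L\ge C\sigma/\eta$, and integers $K\ge n\ge1$. For every sufficiently large power $r$ of 4, there is a distribution over admissible $\ell_1$-regularized instances with these parameters on which every randomized algorithm that makes at most $K$ queries and outputs $\theta\in\Omega$ has*

$$\operatorname{gap}(\theta)\ge c\,\bar\delta\,\min\Big\{1,\frac{nL}{\sigma K^2}\Big\}$$

*with probability at least $0.9$.*

Two remarks follow.

- For small $\varepsilon$, reaching gap $\varepsilon$ takes $\Omega(\sqrt{nL\bar\delta/(\sigma\varepsilon)})$ queries. This is tight up to terms independent of $\varepsilon$. By Theorem 3 and Lemma 5, SAGA finds a point where $D_0=\operatorname{gap}(\theta)+L\|\theta-\hat\theta\|_2^2$ has mean $O(L\bar\delta/\sigma)$. From there, Varag [20] reaches expected gap $\varepsilon$ in $O(n\log n+\sqrt{nD_0/\varepsilon})$ queries.
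- The condition on $L$ is mild. For the Lasso with standard Gaussian rows, $L$ is of order $p$, while $\sigma/\eta$ is of order $n/(r\log p)$.

#### 3.1.1 Sparse linear regression

Theorem 1 uses non-quadratic losses. SAGA itself already slows down on the Lasso, in a fixed dimension.

**Corollary 1 (Lasso).** *There are fixed parameters $n,p,L,\sigma,\tau,\lambda,\rho$, with $r=1$ and $\eta$ as small as desired, for which the following holds. For every step size $\gamma$ and every $k$ with $\gamma k$ sufficiently large, some admissible noiseless Lasso instance and some feasible start give*

$$\min_{j\le k}\operatorname{gap}(\theta^j)\ge\frac{c\,\bar\delta}{\sigma\gamma k}$$

*on every run of SAGA.*

### 3.2 Non-convex $G(\theta)$

**Theorem 2.** *Let the penalty be SCAD or MCP, and fix rational numbers $\sigma>4\mu>0$. Consider admissible instances with rational data, $f_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$ and $y=X\theta^*$. Even when $\theta^*$ is given, it is NP-hard to find a feasible $\theta$ that satisfies*

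$$\operatorname{gap}(\theta)\le c\,\frac\mu\sigma\,\bar\delta\qquad\text{or}\qquad\|\theta-\hat\theta\|_2^2\le c\,\frac{\bar\delta}{\sigma}\ \text{ for some global minimizer }\hat\theta. \tag{2}$$

*This remains true when $\tau=O(\sigma/n)$ and any one of the following is imposed:*

- *(a) $\eta$ is a prescribed, sufficiently small power of $1/4$;*
- *(b) $r\asymp p^\nu$ for a prescribed rational $\nu\in(0,1)$;*
- *(c) the penalty is MCP and $r=1$.*

We comment on the statement.

- The constant $c$ does not depend on $\mu$. Any fixed amount of concavity makes the distance bound of [1] optimal for polynomial time, unless P = NP.
- In cases (b) and (c), $\eta$ tends to zero polynomially in $p$.
- All but one of the eigenvalues of $X^\top X/n$ are $O(\sigma)$, and the largest is $O(\sigma/\eta)$. In case (a) the whole spectrum is bounded.
- The theorem concerns computing the estimator. It places no limit on estimating $\theta^*$.

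#### 3.2.1 High-dimensional regression with random noise

**Corollary 2.** *In case (a), the reduction from Fact 1 has a randomized version with $p\ge n^2$ and $\tau\asymp\sigma\log p/n$ that tolerates noise. Let $y=X\theta^*+\xi$, where the $\xi_i$ are centered, $\varsigma$-sub-Gaussian, and independent of each other and of $X$. Suppose $\lambda\ge C\varsigma\sqrt{\sigma\log p/n}$. With probability tending to one, the instance is admissible, and every feasible point with gap at most $c(\mu/\sigma)\bar\delta$ yields a cut as in Fact 1 in polynomial time.*

For any such noise that can be sampled efficiently, reaching this gap in polynomial time would therefore give NP $\subseteq$ BPP.

#### 3.2.2 Corrected Lasso

**Corollary 3.** *Theorem 2(c) also holds for the corrected Lasso objective.*

#### 3.2.3 General smooth losses

For general losses the barrier needs no complexity assumption.

**Corollary 4.** *In cases (a) and (c), for infinitely many $p$, there is a distribution over admissible instances with $L=O(\sigma/\eta)$ on which every algorithm making $K$ queries achieves (2) with probability at most $(K+1)\exp(-cp^{1/8})$.*

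### 3.3 A matching guarantee for SAGA

Define

$$H_k=\frac1n\sum_i\|\nabla F_i(z_i^k)-\nabla F_i(\hat\theta)\|_2^2,\qquad \Phi_k=\|\theta^k-\hat\theta\|_2^2+2\gamma\operatorname{gap}(\theta^k)+3n\gamma^2H_k .$$

**Theorem 3.** *On an admissible instance, let $\gamma=1/(24L)$ and $\kappa=6n+108L/\bar\sigma$. For every $K\ge1$,*

$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\operatorname{gap}(\theta^k)\le\frac{48L\Phi_0}{K}e^{-K/\kappa}+\frac{674\,\kappa}{K}\,\delta+1338\,\frac{\mu}{\bar\sigma}\,\delta .$$

- The step size is that of [1, Theorem 2], and the first term reflects the linear phase found there.
- The second term is necessary by Corollary 1.
- The third term is necessary for efficient algorithms by Theorem 2 and Corollary 4, since $\bar\sigma\ge\sigma/2$ when $\eta\le1/256$. SAGA reaches this level $O(\kappa\sigma/\mu)$ steps after the linear phase.

## 4 Conclusion and future work

Under the hypotheses of [1], linear convergence ends at gap $\Theta(\delta)$ and tractability ends at gap $\Theta((\mu/\sigma)\delta)$. We have not optimized the constants. Our designs are worst-case, so the lower bounds apply to the general theorems of [1] and make no claim about designs with independent Gaussian rows. Our SCAD reduction needs $r$ to grow, and we do not settle the complexity of SCAD for bounded $r$.

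## Appendix A: Proofs

### A.1 The construction

Let $N,r,m$ be powers of 4 with $m\ge\max\{4,N^8,r\}$. For SCAD we also require $r\ge4N$. Put $p=r+2m$, and split the coordinates into blocks $S,U,V$ of sizes $r,m,m$. Set

$$A=2^{14}\sigma,\qquad \tau=\frac{256\sigma}{m},\qquad M=\frac{r\lambda}{A},\qquad \omega=\frac{M}{2m},\qquad R=\omega\sqrt m .$$

Then $\eta=256r/m$ and

$$\bar\delta=2^{38}\sigma R^2. \tag{3}$$

**The flat subspace.** Choose $\chi_1,\dots,\chi_N\in\mathbb R^p$, supported on $V$, whose entries at a uniformly random coordinate of $V$ are 8-wise independent unbiased signs. For $N=1$, any balanced sign vector works. For $N>1$, index $V$ by the polynomials of degree less than 8 over $\mathbb F_N$, each repeated $m/N^8$ times. The sign $\chi_i$ is then the first bit of the value at the $i$th field element.

Let $W$ be the matrix with rows $\chi_i/\sqrt m$. Let $\mathcal P$ be the span of the entrywise products $\chi_i\chi_j$ with $i<j$.

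For MCP put $B=U$, and for SCAD put $B=S$. Split $B$ into $2N$ equal groups. Row $i$ of the matrix $J$ equals $\sqrt{N/|B|}$ on group $2i-1$, equals $-\sqrt{N/|B|}$ on group $2i$, and vanishes elsewhere. These rows are orthonormal. For the $\ell_1$ penalty put $J=0$. Define

$$\mathcal F=\{(J+W)^\top x+\pi:\ x\in\mathbb R^N,\ \pi\in\mathcal P\},\qquad \mathcal F^+=\mathcal F\oplus\operatorname{span}(\mathbf 1_S,\mathbf 1_{S^c}).$$

The last sum is orthogonal.

**The parameter and the quadratic form.** Put

$$b=t_0+\frac R{\sqrt r},\qquad a=b+\frac{4\lambda}A,\qquad \vartheta=1-\frac{\mu(a-t_0)}\lambda,\qquad \rho=2ra,$$

$$\theta^*=a\mathbf 1_S,\qquad \theta^\circ=b\mathbf 1_S+\omega\mathbf 1_{S^c}.$$

Since $R/\sqrt r\le\lambda/(2A)$, we have $a-t_0\le5\lambda/A$ and $3/4\le\vartheta\le1$. With $s_1(\Delta)=\sum_{j\in S}\Delta_j$ and $s_2(\Delta)=\sum_{j\notin S}\Delta_j$, let

$$Q(\Delta)=\frac A2\operatorname{dist}^2(\Delta,\mathcal F^+)+\frac A{2r}\Big[\frac{(\vartheta s_1+2s_2)^2}{4\vartheta-2}+s_2^2\Big].$$

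The form $Q$ vanishes on $\mathcal F$. Its Hessian has norm $O(\sigma/\eta)$ and diagonal entries $O(\sigma)$. On the hyperplane $s_2=0$ it has norm $O(\sigma)$.

The first lemma shows that $Q$ satisfies RSC.

**Lemma 1.** *Let $\bar\Delta$ be the projection of $\Delta$ onto $\mathcal F$, and let $e=\|\Delta-\bar\Delta\|_2$. Then:*

1. *$Q(\Delta)\ge400\sigma e^2$.*
2. *$\|\bar\Delta_V\|_2\le9(e+\|\Delta\|_1/\sqrt m)$ and $\|\Delta\|_2\le14e+13\|\Delta\|_1/\sqrt m$.*
3. *$\|(\bar\Delta_V-t)_+\|_2\le 9\|\bar\Delta_V\|_2^2/(4t\sqrt m)$ for every $t>0$.*
4. *$Q(\Delta)>\frac\sigma2\|\Delta\|_2^2-\tau\|\Delta\|_1^2$ if $\Delta\ne0$.*

*Proof.* We have $e^2=\operatorname{dist}^2(\Delta,\mathcal F^+)+s_1^2/r+s_2^2/(2m)$. Cauchy–Schwarz gives $(\vartheta s_1)^2\le5[(\vartheta s_1+2s_2)^2+s_2^2]$. Hence $s_1^2+s_2^2$ is at most 20 times the bracket in $Q$. So $Q\ge Ae^2/40$, which proves part 1.

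Bonami's lemma [21, Section 9.1] states that $\mathbb EP^4\le81(\mathbb EP^2)^2$ for a polynomial $P$ of degree at most two in independent unbiased signs. Both moments are unchanged under 8-wise independence. Hölder's inequality then gives $\mathbb E|P|\ge\frac19(\mathbb EP^2)^{1/2}$. Thus

$$\|\bar\Delta_V\|_4^2\le\frac{9\|\bar\Delta_V\|_2^2}{\sqrt m},\qquad \|\bar\Delta_V\|_2\le\frac{9\|\bar\Delta_V\|_1}{\sqrt m}.$$

Part 2 follows from $\|\bar\Delta_V\|_1\le\|\Delta\|_1+\sqrt m\,e$ and $\|\bar\Delta\|_2\le\sqrt2\|\bar\Delta_V\|_2$. Part 3 follows from $(y-t)_+\le y^2/(4t)$. Finally, part 2 gives $\frac\sigma2\|\Delta\|_2^2\le196\sigma e^2+169\sigma\|\Delta\|_1^2/m$, which with part 1 proves part 4. ∎

Let $\mathcal C\subset\mathbb R^N$ be the ball of radius $R$ for the $\ell_1$ penalty, and the cube $[-R/\sqrt N,R/\sqrt N]^N$ for SCAD and MCP. We lift $x\in\mathcal C$ to

$$\theta(x)=\theta^\circ+(J+W)^\top x+\frac\omega{R^2}\sum_{i<j}x_ix_j\chi_i\chi_j\ \in\ \theta^\circ+\mathcal F .$$

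**Lemma 2.** *For $x\in\mathcal C$, the point $\theta(x)$ is nonnegative and feasible, and $\|(\theta(x)-\theta^\circ)_V\|_2^2\le\frac32R^2$. For SCAD and MCP, its entries on $B$ lie in $[t_0,t_0+\lambda/A]$. The point $\theta^*$ is also feasible.*

*Proof.* Put $\ell=\sum_ix_i\chi_i/R$. On $V$,

$$\theta(x)=\frac\omega2\Big[(1+\ell)^2+1-\frac{\|x\|_2^2}{R^2}\Big]\ge0 .$$

On $B$ the entries are $t_0+(R\pm\sqrt Nx_i)/\sqrt{|B|}$, which lie in the stated interval. All other entries equal $b$ or $\omega$. By orthogonality, $\|(\theta(x)-\theta^\circ)_V\|_2^2=\|x\|_2^2+R^{-2}\sum_{i<j}x_i^2x_j^2\le\frac32R^2$.

It follows that $\|\theta(x)\|_1=rb+M\le ra$ and $\|\theta(x)\|_2^2\le rb^2+5R^2\le ra^2$. The bounds $ra$ and $ra^2$ also hold for $\theta^*$. Since $g_\lambda\le\|\cdot\|_1+\frac\mu{2\lambda}\|\cdot\|_2^2$ and $\mu a\le2\lambda$, both points are feasible. ∎

We have $\tau\rho/\lambda=2\eta\sigma a/\lambda=O(\eta)$. Lemmas 1 and 2 therefore give the following criterion.

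> $(\ast)$ If $f-Q(\cdot-\theta^*)$ is convex, $\nabla f(\theta^*)=0$ and $\eta$ is sufficiently small, then (A2) and (A3) hold.

The threshold on $\eta$ depends only on $\sigma$ and $\mu$. It is universal for the $\ell_1$ penalty.

Let $D$ be the set of all coordinates for MCP, the set $S$ for SCAD, and the empty set for $\ell_1$. Define

$$f_0(\theta)=Q(\theta-\theta^*)+\frac\mu2\|(\theta-\theta^*)_D\|_2^2,\qquad Z(\theta)=g(\theta)-\lambda\sum_j\theta_j+\frac\mu2\sum_{j\in D}(\theta_j-t_0)^2 .$$

The next lemma shows that the penalty moves the center of $Q$ from $\theta^*$ to $\theta^\circ$.

**Lemma 3.** *There is a constant $G_0$ such that $f_0(\theta)+g(\theta)=G_0+Q(\theta-\theta^\circ)+Z(\theta)$ for all $\theta$.*

*Proof.* The function $f_0+g-Z-Q(\cdot-\theta^*)$ is affine, with gradient $\lambda\vartheta\mathbf 1_S+\lambda\mathbf 1_{S^c}$. The vector $\theta^\circ-\theta^*$ lies in $\mathcal F^+$ and has $(s_1,s_2)=(-4M,M)$. Hence

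$$\nabla Q(\theta^\circ-\theta^*)=\frac Ar\big[-M(\vartheta\mathbf 1_S+2\cdot\mathbf 1_{S^c})+M\mathbf 1_{S^c}\big]=-\lambda\vartheta\mathbf 1_S-\lambda\mathbf 1_{S^c}. \tag{4}$$

When we expand $Q(\cdot-\theta^*)$ around $\theta^\circ$, the linear terms cancel. ∎

### A.2 The convex objective

**Proof of Theorem 1.**

**1. The instance.** Let $T=\lceil2K/n\rceil\le3K/n$. Choose an integer $d$ so large that

$$2(K+1)nT\exp\big(-d/(8192\,nT^3)\big)\le0.1 . \tag{5}$$

Use the construction with $N\ge nTd$ and $m=256r/\eta$, which is possible for large $r$. For $i\le n$ and $j\le T$, let $a_{ij}\in\mathbb R^N$ have independent uniform entries $\pm1/\sqrt d$ on its own block of $d$ coordinates, and zeros elsewhere. These vectors are orthonormal. Put $\beta=R/\sqrt{nT}$, $u=\beta/(16T)$ and $\alpha=Lu/6$. Define

$$\ell_i(\theta)=\Big[\frac{\beta s_2(\theta)}M+\max\Big\{2\|W\theta\|_2-3R,\ \max_{j\le T}\big(-\langle a_{ij},W\theta\rangle-8ju\big)\Big\}\Big]_+,$$

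$$h_i(\theta)=\min_{\theta'}\Big\{\alpha\ell_i(\theta')+\frac L4\|\theta'-\theta\|_2^2\Big\},\qquad f_i=f_0+h_i .$$

The function $\ell_i$ is convex and 3-Lipschitz. So $h_i$ is convex and $L/2$-smooth, the minimizing $\theta'$ lies within distance $u$ of $\theta$, and

$$\max\{0,\ \alpha(\ell_i-\tfrac32u)\}\le h_i\le\alpha\ell_i .$$

Since $L\ge C\sigma/\eta$, each $f_i$ is $L$-smooth. Also $\ell_i(\theta^*)=0$, so $\nabla f(\theta^*)=0$. By $(\ast)$ the instance is admissible.

For this penalty $Z\ge0$, with equality on nonnegative vectors. The vector $x=\beta\sum_{i,j}a_{ij}$ has norm $R$, and every $\ell_i$ vanishes at $\theta(x)$. Lemmas 2 and 3 give $G(\hat\theta)=G_0$ and

$$\operatorname{gap}(\theta)\ge Q(\theta-\theta^\circ)+\frac1n\sum_ih_i(\theta). \tag{6}$$

**2. Each query reveals at most one vector.** Consider a modified oracle. At the $j$th query to index $i$, for $j\le T$, it reveals $a_{ij}$ and answers with the inner maximum in $\ell_i$ restricted to its first $j$ terms. It answers later queries to $i$ exactly.

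Run the algorithm against this oracle. Each query point, and the output, is independent of the vectors still hidden when it is chosen. By Hoeffding's inequality and (5), with probability at least $0.9$ each of these points $\theta$ satisfies

$$\|W\theta\|_2\ge4R\quad\text{or}\quad|\langle a_{il},W\theta\rangle|\le u\ \text{ for all vectors }a_{il}\text{ hidden at that time}. \tag{7}$$

Assume (7), and let $\theta$ be the $j$th query to index $i$. Consider the ball of radius $u$ around $\theta$. In the first case of (7), the norm term dominates every linear term on this ball. In the second case, term $j$ dominates every later term on it. So the restricted and unrestricted functions agree on the ball, and their envelopes have the same value and gradient at $\theta$. By induction, the run coincides with the run against the true oracle.

**3. The gap of the output.** If $s_2(\theta)<3M/4$, then (6) gives $\operatorname{gap}(\theta)\ge AM^2/(32r)\ge\sigma R^2$.

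Suppose instead that $s_2(\theta)\ge3M/4$. At least $n/2$ indices receive fewer than $T$ queries. For each of them $a_{iT}$ is hidden, so (7) gives $\ell_i(\theta)\ge\beta/4-u$ and $h_i(\theta)\ge\frac3{32}\alpha\beta$. Therefore

$$\operatorname{gap}(\theta)\ge\frac3{64}\alpha\beta=\frac{LR^2}{2048\,nT^2}.$$

The theorem follows from (3) and $T\le3K/n$. ∎

### A.3 The non-convex objective

Here the penalty is SCAD or MCP. Fix a positive rational $\epsilon\le\min\{1/200,\epsilon_0/21\}$. Constants in $O(\cdot)$ may depend on $\sigma$ and $\mu$. The notation $o(\cdot)$ refers to $\eta\to0$, uniformly in the remaining parameters. Let $x_\theta$ be the projection of $J\theta$ onto the cube $\mathcal C$.

The key lemma says that a good solution of (1) solves the planted problem.

**Lemma 4.** *Let $h:\mathbb R^N\to\mathbb R$ have an $\epsilon\mu$-Lipschitz gradient with $\nabla h(0)=0$, and let $f(\theta)=f_0(\theta)+h(J\theta)$. For sufficiently small $\eta$, the loss $f$ is convex and (A2) and (A3) hold. Moreover, every feasible $\theta$ with $\operatorname{gap}(\theta)\le\epsilon^2\mu R^2$ or $\|\theta-\hat\theta\|_2\le\epsilon R$ satisfies*

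$$h(x_\theta)\le\min_{\mathcal C}h+6\epsilon^2\mu R^2 .$$

*Proof.* The rows of $J$ are orthonormal and supported on $D$, and $J\theta^*=J\theta^\circ=0$. So $f-Q(\cdot-\theta^*)$ is convex and $(\ast)$ applies. By Lemma 3,

$$G(\theta)=G_0+Q(\theta-\theta^\circ)+h(J\theta)+Z(\theta).$$

The function $Z$ is a sum over coordinates. From the formula for $\bar g$, a coordinate with value $t$ contributes as follows.

- In $D$, it contributes $\frac\mu2(t-t_0-\lambda/\mu)_+^2$ if $t\ge t_0$, and at least $\frac\mu2(t_0-t)^2$ if $t\le t_0$.
- Outside $D$, which occurs only for SCAD, it contributes at least $-\frac\mu2(t-\lambda)_+^2$. It contributes at most $0$ if $t\ge0$.

**1. Upper bound at lifted points.** Let $x\in\mathcal C$. For SCAD, Lemma 2 gives $Z(\theta(x))\le0$. For MCP, only $V$ contributes to $Z(\theta(x))$. Apply Lemma 1(3) with $t=\lambda/(2\mu)\ge\omega$. It bounds this contribution by $O(R^4/(\lambda^2m))=O(\eta^2R^2)$. Since $J\theta(x)=x$,

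$$G(\theta(x))\le G_0+h(x)+o(R^2). \tag{8}$$

**2. Lower bound on $Z$.** Let $\theta$ be feasible. Put $\Delta=\theta-\theta^\circ$, with $\bar\Delta$ and $e$ as in Lemma 1. Let $x=J\theta$ and $q=\operatorname{dist}(x,\mathcal C)$.

The vector $J^\top x$ is the projection of $\Delta_B$ onto the range of $J^\top$, and this range contains $\bar\Delta_B$. Hence $\|\Delta_B-J^\top x\|_2\le e$. The entries of $\theta^\circ+J^\top x$ on $B$ are $t_0+(R\pm\sqrt Nx_i)/\sqrt{|B|}$, each repeated $|B|/(2N)$ times. Their shortfalls below $t_0$ therefore have Euclidean norm $q/\sqrt2$. It follows that $\|(t_0-\theta_B)_+\|_2^2\ge q^2/4-e^2$. So $D$ contributes at least $\frac\mu8q^2-\frac\mu2e^2$ to $Z$.

For SCAD we must also control $S^c$. There $\bar\Delta_U=0$, and $\omega\le\lambda/2$ for small $\eta$. Thus

$$\|(\theta_{S^c}-\lambda)_+\|_2\le e+\|(\bar\Delta_V-\lambda/2)_+\|_2 .$$

Let $R_1=2\rho/\sqrt m=O(R)$. Since $\|\Delta\|_1\le2\rho$, Lemma 1(2) gives $\|\bar\Delta_V\|_2\le18\max\{e,R_1\}$. If $e\ge R_1$, the last term above is at most $18e$. Otherwise Lemma 1(3) bounds it by $O(R^2/(\lambda\sqrt m))=o(R)$. So the left side is at most $19e+o(R)$.

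For both penalties, Lemma 1(1) and $\mu\le\sigma/4$ now give

$$Z(\theta)\ge\frac\mu8q^2-362\mu e^2-o(R^2)\ge\frac\mu8q^2-\frac12Q(\Delta)-o(R^2).$$

**3. Comparison.** On $\mathcal C$ we have $\|\nabla h\|_2\le\epsilon\mu R$. Therefore

$$h(x)+\frac\mu8q^2\ge h(x_\theta)-\epsilon\mu Rq+\frac\mu{16}q^2\ge h(x_\theta)-4\epsilon^2\mu R^2 .$$

Consequently

$$G(\theta)\ge G_0+h(x_\theta)+\frac12Q(\Delta)-4\epsilon^2\mu R^2-o(R^2). \tag{9}$$

Take $\eta$ so small that the $o(R^2)$ terms in (8) and (9) sum to at most $\epsilon^2\mu R^2$. Then

$$h(x_\theta)\le\min_{\mathcal C}h+\operatorname{gap}(\theta)+5\epsilon^2\mu R^2 .$$

This proves the claim for a small gap. For a small distance, apply the inequality at $\hat\theta$ and use $h(x_\theta)\le h(x_{\hat\theta})+\epsilon\mu R\|\theta-\hat\theta\|_2$. ∎

**Proof of Theorem 2.**

**1. The instance.** Take a graph as in Fact 1, with edge set $E$ and degrees $d_i\le3$. We may assume that $N$ is large. Let $\lambda=1$.

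- In case (a), take $m=N^8$ and $r=\eta m/256$.
- In case (b), take $m=N^{\lceil8/\nu\rceil}$ and a power $r\asymp m^\nu$ of 4.
- In case (c), take $m=N^8$ and $r=1$.

Apply Lemma 4 with

$$h(x)=-\frac{\epsilon\mu}{12}\sum_{\{i,j\}\in E}(x_i-x_j)^2 .$$

The graph Laplacian has norm at most 6, so $\nabla h$ is $\epsilon\mu$-Lipschitz.

**2. Least-squares form.** With $\Delta=\theta-\theta^*$ and $x=J\Delta$,

$$f(\theta)=Q(\Delta)+\frac\mu2\|\Delta_D-J^\top x\|_2^2+\frac{\epsilon\mu}{12}\sum_{\{i,j\}\in E}(x_i+x_j)^2+\frac\mu6\sum_i(3-\epsilon d_i)x_i^2 .$$

All square roots in the construction are rational. The projector onto $\mathcal F^+$ is rational and computable in polynomial time. So $2f$ is a sum of $O(p)$ squares of rational linear forms in $\Delta$, with positive rational weights. Two weights have $O(\log p)$ bits, and the others come from a fixed finite set.

A weight $k/l=kl/l^2$ is a sum of $O(\log(2kl))$ rational squares, as one sees by writing $kl$ in binary. Hence $2f$ is a sum of $n=O(p)$ unweighted squares. Add zero forms to make $n$ a perfect square, and let the rows of $X$ be the forms multiplied by $\sqrt n$. Then $f(\theta)=\frac1{2n}\|X\theta-X\theta^*\|_2^2$ and $\tau=O(\sigma/n)$. Condition (A1) holds with $L$ polynomial in $p$.

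**3. Recovering a cut.** Let $c=2^{-38}\epsilon^2$. By (3), any $\theta$ satisfying (2) meets the hypothesis of Lemma 4. Since $h$ is concave, we can move $x_\theta$ to a vertex of $\mathcal C$, one coordinate at a time, without increasing $h$. At a vertex, $h$ equals $-\epsilon\mu R^2/(3N)$ times the size of the cut given by the signs. The resulting cut is therefore within $18\epsilon N\le\epsilon_0N$ edges of the maximum. ∎

### A.4 The upper bound for SAGA

The next lemma is the standard cone argument of [1, 3, 4]. We prove it in the form we need.

**Lemma 5.** *On an admissible instance, $\delta\le16\bar\delta$. For feasible $\theta$ and $\Delta=\theta-\hat\theta$,*

$$D_f(\theta,\hat\theta)\le\operatorname{gap}(\theta)+\frac\mu2\|\Delta\|_2^2,\qquad \bar\sigma\|\Delta\|_2^2\le\frac94\operatorname{gap}(\theta)+512\delta .$$

*Proof.* Let $S$ be the support of $\theta^*$ and let $w=\theta-\theta^*$. For $\ell_1$, SCAD and MCP, the function $\bar g$ is $\lambda$-Lipschitz and $\bar g(t)\ge\lambda|t|-\mu t^2/2$. Hence

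$$G(\theta)-G(\theta^*)\ge D_f(\theta,\theta^*)-\frac\mu2\|w\|_2^2-\frac\lambda4\|w\|_1+\lambda\|w_{S^c}\|_1-\lambda\|w_S\|_1 .$$

For the corrected Lasso, the same inequality follows by expanding the quadratic term. Since $\tau\|w\|_1^2\le2\tau\rho\|w\|_1\le\frac\lambda4\|w\|_1$, RSC gives

$$G(\theta)-G(\theta^*)\ge\frac{3\sigma}8\|w\|_2^2+\frac\lambda2\|w\|_1-2\lambda\|w_S\|_1 . \tag{10}$$

At $\theta=\hat\theta$ this yields $\|\hat\theta-\theta^*\|_2\le4\lambda\sqrt r/\sigma$, so $\delta\le16\bar\delta$.

In general, (10) and $\|w\|_1\le2\rho$ give $\|w\|_1\le4\sqrt r\|w\|_2+2\min\{\operatorname{gap}(\theta)/\lambda,\rho\}$. Using this at both $\theta$ and $\hat\theta$,

$$\|\Delta\|_1\le4\sqrt r\|\Delta\|_2+8\sqrt r\|\hat\theta-\theta^*\|_2+2\min\{\operatorname{gap}(\theta)/\lambda,\rho\}.$$

Squaring and applying (A3), we get $\tau\|\Delta\|_1^2\le32\tau r\|\Delta\|_2^2+256\delta+\operatorname{gap}(\theta)/24$.

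First-order optimality of $\hat\theta$ for $F+\lambda g_\lambda$ on $\Omega$ gives $\operatorname{gap}(\theta)\ge D_F(\theta,\hat\theta)$. This is the first displayed claim. Combining it with RSC and the bound on $\tau\|\Delta\|_1^2$ gives the second. ∎

**Proof of Theorem 3.** The argument adapts the Lyapunov analyses of [1, 2]. Write $\Delta_k=\theta^k-\hat\theta$, $\mathcal E_k=\operatorname{gap}(\theta^k)$ and $\delta'=\mu\delta/\bar\sigma\le\delta/3$. Let $\mathbb E_k$ be the expectation given the past, and let

$$Y_k=\frac1n\sum_i\|\nabla F_i(\theta^k)-\nabla F_i(\hat\theta)\|_2^2 .$$

**1. The variance.** Lemma 5 gives $\mu\|\Delta_k\|_2^2\le\frac34\mathcal E_k+512\delta'$. Monotonicity of $\nabla f_i$ and the usual inequality for smooth convex functions give

$$Y_k\le2LD_f(\theta^k,\hat\theta)+\mu^2\|\Delta_k\|_2^2\le3L\mathcal E_k+683L\delta' .$$

The error $\zeta_k=v^k-\nabla F(\theta^k)$ has conditional mean zero and $\mathbb E_k\|\zeta_k\|_2^2\le2Y_k+2H_k$. Also $\mathbb E_kH_{k+1}=(1-1/n)H_k+Y_k/n$.

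**2. One step.** Combine the optimality inequality of the proximal step with $-\frac\mu2\|\theta'-\theta\|_2^2\le D_F(\theta',\theta)\le\frac L2\|\theta'-\theta\|_2^2$. This gives

$$\|\Delta_{k+1}\|_2^2+2\gamma\mathcal E_{k+1}\le(1+\gamma\mu)\|\Delta_k\|_2^2-2\gamma\langle\zeta_k,\Delta_{k+1}\rangle-(1-\gamma L)\|\theta^{k+1}-\theta^k\|_2^2 .$$

We have $\mathbb E_k\langle\zeta_k,\Delta_k\rangle=0$. By Young's inequality, the last two terms have conditional mean at most $\frac{\gamma^2}{1-\gamma L}\mathbb E_k\|\zeta_k\|_2^2\le\frac52\gamma^2(Y_k+H_k)$. Hence

$$\begin{aligned}\mathbb E_k\Phi_{k+1}&\le\Phi_k-2\gamma\mathcal E_k+\gamma\mu\|\Delta_k\|_2^2+\tfrac{11}2\gamma^2Y_k-\tfrac12\gamma^2H_k\\&\le\Phi_k-\tfrac\gamma2\mathcal E_k-\tfrac{\gamma^2}2H_k+669\gamma\delta' .\end{aligned} \tag{11}$$

**3. The two phases.** By Lemma 5 and the choice of $\kappa$,

$$\Phi_k\le\kappa\big(\tfrac\gamma2\mathcal E_k+\tfrac{\gamma^2}2H_k\big)+512\delta/\bar\sigma .$$

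So (11) implies $\mathbb E_k\Phi_{k+1}\le(1-1/\kappa)\Phi_k+337\gamma\delta$, and thus $\mathbb E\Phi_K\le e^{-K/\kappa}\Phi_0+337\gamma\kappa\delta$. Summing (11) over $K\le k<2K$ bounds the average expected gap by $2\mathbb E\Phi_K/(\gamma K)+1338\delta'$. This is the claim. ∎

### A.5 Proofs of the corollaries

**Proof of Corollary 1.** Use the $\ell_1$ construction with $N=r=1$ and $m$ large. Let $\Gamma$ be the Hessian of $Q$. Its kernel is spanned by the unit vector $w_0=W^\top$, which is orthogonal to $\mathbf 1$. For a unit vector $w$ near $w_0$, put

$$\Gamma_w=(I-ww^\top)\Gamma(I-ww^\top),\qquad X=\sqrt p\,\Gamma_w^{1/2},\qquad y=X\theta^*,\qquad \theta^0=\theta^*-\lambda\Gamma_w^{\dagger}\mathbf 1 .$$

Here $n=p$, and we may take $L=p\|\Gamma\|$. Lemma 1(4) is strict on the unit sphere, so the instance is admissible for $w$ near $w_0$.

The kernel of $\Gamma_w$ is spanned by $w$, so the pseudoinverse $\Gamma_w^\dagger$ is continuous at $w_0$. By (4), $\theta^0\to\theta^\circ$ as $w\to w_0$. For $w$ near $w_0$, the segment $\{\theta^0-tw:0\le t\le R/2\}$ is therefore strictly positive and interior to $\Omega$.

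Every $\nabla f_i$ is constant on this segment, and $\nabla G=\lambda\langle\mathbf 1,w\rangle w$ there. So SAGA moves deterministically, with $\theta^j=\theta^0-j\gamma\lambda\langle\mathbf 1,w\rangle w$, as long as this point is on the segment. For large $\gamma k$ we can choose $w$ near $w_0$ with $k\gamma\lambda\langle\mathbf 1,w\rangle=R/4$. Comparison with the far end of the segment gives $\operatorname{gap}(\theta^j)\ge R^2/(16\gamma k)$ for $j\le k$. Now apply (3). ∎

**Proof of Corollary 2.** Let $X_0$, of size $n_0\times p_0$, be the design of case (a). Put $p=m^3$ and $n=4jn_0$, with $j$ chosen below. Let $X$ be block diagonal. Its first block $X_1$ stacks $j$ copies of $2X_0$, which leaves the noiseless loss unchanged. Its second block $X_2$ has size $(3n/4)\times(p-p_0)$ and independent $N(0,C\sigma)$ entries, rounded to multiples of $1/n$.

By [22], a standard Gaussian matrix $\Lambda$ with $n'$ rows and at most $p$ columns satisfies

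$$\frac{\|\Lambda v\|_2}{\sqrt{n'}}\ge\frac14\|v\|_2-9\sqrt{\frac{\log p}{n'}}\,\|v\|_1\qquad\text{for all }v,$$

with probability tending to one as $n'\to\infty$. Rounding changes $\|X_2v\|_2/\sqrt n$ by at most $\|v\|_1/n$. So we can choose $j$, with $n\asymp m\log p$, such that the second block satisfies RSC with parameters $(\sigma,\tau)$. Then $X$ does as well, and $p\ge n^2$ for large $m$.

With probability tending to one, all columns of $X$ have norm at most $C\sqrt{\sigma n}$. A union bound then gives $\|X^\top\xi/n\|_\infty\le\lambda/4$, so the instance is admissible.

The objective and $g_\lambda$ are sums over the two blocks. Apply (10) with empty support to the second block. It shows that setting this block to zero does not increase $G$, and doing so preserves feasibility. We may thus restrict attention to the first block.

Let $\Delta=\theta-\theta^\circ$. Up to a constant, the noise adds $-\langle\xi_1,X_1\Delta\rangle/n$ to $G$, where $\xi_1$ is the noise in the first block. Let $\psi$ be the norm of the projection of $\xi_1/\sqrt n$ onto the range of $X_1$. For feasible $\theta$, Lemma 1 gives

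$$\|X_1\Delta\|_2^2/n\le2Q(\Delta)+\mu\|\Delta\|_2^2=O(Q(\Delta)+R^2).$$

The added term therefore has absolute value at most $\frac12Q(\Delta)+O(\psi^2+\psi R)$. Because $\eta$ is fixed,

$$\mathbb E\psi^2\le\varsigma^2p_0/n=O(\lambda^2m/\log p)=O(R^2/\log p).$$

The term $\frac12Q(\Delta)$ vanishes at lifted points and is absorbed by (9). By Markov's inequality, the remaining changes to (8) and (9) total at most $\epsilon^2\mu R^2$ with probability tending to one. The gap statement of Lemma 4 then holds with 7 in place of 6. Rounding gives a cut within $21\epsilon N\le\epsilon_0N$ edges of the maximum. ∎

**Proof of Corollary 3.** In case (c), $\rho=2a\le10\lambda/A\le\lambda/\mu$. On the $\ell_1$ ball of radius $\rho$, MCP equals $\lambda\|\theta\|_1-\frac\mu2\|\theta\|_2^2$. So the two problems have the same feasible set and the same objective on it. Finally, $\|\nabla f(\theta^*)-\mu\theta^*\|_\infty=\mu a\le\lambda/4$. ∎

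**Proof of Corollary 4.** By the Gilbert–Varshamov bound, the cube $\mathcal C$ has at least $e^{N/8}$ vertices at pairwise Hamming distance at least $N/4$. Their Euclidean distances are at least $R$. Draw $z$ uniformly from these vertices, and apply Lemma 4 with all $f_i=f$ and

$$h(x)=-\frac{\epsilon\mu R^2}{32}\Big(1-\frac{4\|x-z\|_2^2}{R^2}\Big)_+^2 .$$

The gradient of $h$ is $\epsilon\mu$-Lipschitz. Both $h$ and $\nabla h$ vanish outside the open ball of radius $R/2$ around $z$, and these balls are disjoint for different $z$. Since $6\epsilon<1/32$, any $\theta$ satisfying (2) has $x_\theta$ in the ball around $z$.

Fix the algorithm's randomness and run it with $h=0$. The images under $J$ of its $K$ queries, together with $x_\theta$ for its output, meet at most $K+1$ of the balls. For every other $z$, the true run is identical and fails. Since $N\asymp p^{1/8}$, the bound follows. ∎
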